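\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[authoryear,round]{natbib}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}
\title{The discontinuous leverage effect under microstructure noise:\\ A direct proof of the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The discontinuous leverage effect is the covariation of simultaneous jumps in a price and its volatility. Bibinger, Neely and Winkelmann estimate it from noisy high-frequency data and derive a feasible central limit theorem from a chain of other limit theorems. We prove their theorem directly. One exponential bound controls jump detection, jump sizes and truncation, and the only central limit theorem we use is Lyapunov's. The proof covers dependent, heteroscedastic noise with just over four moments, irregular sampling and every jump activity index below two. It also removes a restriction on the threshold, as those authors conjectured. Two of the original hypotheses have to be read more narrowly than they are printed; we give a counterexample for each.

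\medskip\noindent\emph{Keywords:} Cojumps, high-frequency data, market microstructure, spectral estimation, stable convergence
\end{abstract}

\section{Introduction}
When an asset price jumps, its volatility often jumps with it, and the relation between the two jump sizes matters for risk premia; see \citet{br16}. \citet{aflwy17} measure this relation by the sum of the products of the jumps, the discontinuous leverage effect (DLE). For prices observed without error, they and \citet{jt10} provide limit theorems for such sums. Recent work on leverage, such as \citet{ccwx26} and \citet{liu26}, addresses the continuous counterpart.

Microstructure noise makes the problem harder, since a jump can no longer be read off a single return. \citet{bnw17}, henceforth BNW, construct a DLE estimator from the spectral statistics of \citet{reiss11}. Their main theoretical result is a feasible central limit theorem for it, stated in their Proposition 3.6 for large jumps and in their Proposition 3.7 for finite jump activity.

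The only proof that we know is theirs, and it has three parts. Price jumps are treated by three stable central limit theorems and a Gumbel limit (their Propositions 3.1--3.3 and 3.5). Jump detection relies on moment results of \citet{bw15,bw16}. The limit law itself is imported from the spot volatility theorem of \citet{bw16}, which has its own five-step proof and assumes eight noise moments.

We use none of these results. Three observations make this possible. First, the DLE is estimated at a rate slower than $n^{1/8}$, and all conditions on exponents are strict. Logarithmic factors therefore cost nothing, and a union bound controls all local statistics at once. It no longer matters that the data choose the weights and the position of a window, and price jumps need no distribution theory. Second, we split the jumps slightly below the truncation level. The small ones then never trigger truncation, and the others need only be counted. This gives one expansion, valid for arbitrary data-dependent weights of sufficient decay, which serves for both the pilot and the final estimator. Third, the leading term is a sum of conditionally independent variables on a shrinking window. Lyapunov's theorem gives its limit, and It\^o's representation makes the convergence joint and stable.

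Several devices are borrowed. Freezing the volatility and using the orthogonality of sines and cosines are basic to the spectral method; see \citet{reiss11} and \citet{bw16}. Treating the large-jump times as initially known, and deducing stability from the fact that windows shrink, are familiar from \citet{jt10} and \citet{jp12}. BNW also use the second idea. Splitting jumps at a vanishing level is common in threshold estimation, as in \citet{man09}. We handle heavy tails by the truncation of \citet{fn71}, and our noise estimator uses the disjoint increments of \citet{ll22}.

Section 2 sets out the model. Section 3 defines the estimator, states the theorem and compares it with the printed version. Section 4 concludes. All proofs are in the Appendix.

\section{Statistical model and assumptions}
On a filtered space $(\Omega,\F,(\F_t),\P)$ with a Brownian motion $W$ and a Poisson measure $\mu$ of intensity $ds\otimes\lambda(dz)$, the log price is
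\[
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int\delta\,\1_{\{|\delta|\le1\}}\,d\tilde\mu+\int_0^t\!\!\int\delta\,\1_{\{|\delta|>1\}}\,d\mu,\qquad t\in[0,1].
\]
Here $\delta=\delta(s,z)$ is predictable and $\tilde\mu$ is the compensated measure. We put $\sigma_t=\sigma_1$ for $t>1$.

\begin{assump}\label{A1}
The drift is locally bounded, and $\sigma$ is adapted and c\`adl\`ag with $\inf_t\sigma_t>0$. For $\sigma$ stopped at each member of a localizing sequence, there is a constant $C$ such that
\begin{equation}\label{smooth}
\E\Big[\sup_{0\le t\le s}|\sigma_{S+t}-\sigma_S|^2\Big]\le Cs\qquad\text{for all $s>0$ and all stopping times $S\le1$}.
\end{equation}
\end{assump}

\begin{assump}\label{A2}
The process $\sup_z|\delta(t,z)|/\gamma(z)$ is locally bounded for a deterministic $\gamma\ge0$ with $\int(\gamma^r\wedge1)\,d\lambda<\infty$, where $r\in[0,2]$ and $0/0=0^0=0$.
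\end{assump}

\begin{remark}
BNW state \eqref{smooth} for deterministic $S$. If their expectation is read as conditional on $\F_S$, as it is in their companion condition on the drift of $\sigma$, then \eqref{smooth} follows by approximating $S$ from above and applying Fatou's lemma. Example \ref{ex1} shows that the unconditional reading does not suffice. It\^o semimartingales with locally bounded characteristics satisfy \eqref{smooth}. We do not need the condition on the drift of $\sigma$.
\end{remark}

We observe $Y_i=X_{t_i}+\epsilon_i$ for $i=0,\dots,n$. The noise is defined on an extension of the space and may depend on $n$.

\begin{assump}\label{A3}
We have $t_i=F^{-1}(i/n)$ for a differentiable distribution function $F$ on $[0,1]$, and $(F^{-1})'$ is H\"older continuous of some order above $1/2$. The noise is centered, independent of $\F$ and $R$-dependent, and $\sup_{n,i}\E|\epsilon_i|^p<\infty$ for some $p>4$. The long-run variances $v_i=\sum_{|l|\le R}\cov(\epsilon_i,\epsilon_{i+l})$ satisfy
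\begin{equation}\label{lrv}
\max_{R\le i\le n-R}|v_i-\eta^2(i/n)|\to0
\end{equation}
for a positive function $\eta^2$ that is H\"older continuous of some order above $1/2$.
\end{assump}

Since $F$ is differentiable, $(F^{-1})'$ has no zero, so $t_i-t_{i-1}\asymp1/n$. Put $s_i=(t_{i-1}+t_i)/2$ and $C_i=(s_i,s_{i+1}]$. Noise and sampling enter through the step function $\nu_n$ that equals $n|C_i|v_i$ on $C_i$. Away from the first and last $R$ cells, it converges uniformly to the continuous, positive function
\[
\nu(t)=\eta^2(F(t))/F'(t).
\]
For equidistant observations, $\nu=\eta^2$.

\section{Inference on the discontinuous leverage effect}
For $a\ge0$, the target is
\[
D=\sum_{t\le1}\Delta X_t\,(\sigma_t^2-\sigma_{t-}^2)\,\1_{\{|\Delta X_t|>a\}}.
\]
We recall the estimator of BNW, suppressing the index $n$. Fix $\kappa>0$, $\varpi\in(0,1)$ and
\begin{equation}\label{beta}
0<\beta<\tfrac14\wedge\varpi\big(1-\tfrac r2\big).
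\end{equation}
The bin width $h$, with $1/h$ an integer, the threshold $u$, the window lengths $K,K_0$ and the spectral cut-offs $J_0\le J\le n$ satisfy
\[
L:=\sqrt n\,h\sim\kappa\log n,\quad u=h^\varpi,\quad K\sim n^\beta/L,\quad K_0\asymp n^{1/4},\quad J/L\to\infty,\quad J_0=O(L).
\]
Bin $k$ is $((k-1)h,kh]$. We use the bins $2\le k\le1/h-1$ and set the statistics of all other bins to zero.

For a function $\psi$, write $Y[\psi]=\sum_i\psi(s_i)(Y_i-Y_{i-1})$, and likewise for $X$, $\epsilon$ and other processes. The spectral statistics are $Y[\Phi_{jk}]$, where
\[
\Phi_{jk}(t)=\sqrt{2/h}\,\sin\big(\pi j(t/h-k+1)\big)\1_{[(k-1)h,\,kh]}(t).
\]
Half-integer values of $k$ give shifted bins. With $x_j=\pi^2j^2/L^2$, define three probability vectors:
\begin{align*}
w_j(c,v)&\propto(c+x_jv)^{-2}&&\text{on }1\le j\le J,\\
\tilde w_j(c,v)&\propto(c+x_jv)^{-2},\qquad a_j(c,v)\propto(c+x_jv)^{-1}&&\text{on the odd }j\le J.
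\end{align*}

\subsection{Spot volatility estimation}
The bias correction requires the local noise level. Let $\phi_0=1$ and $\phi_j(z)=\sqrt2\cos(\pi jz)$ for $j\ge1$, and set
\begin{equation}\label{nujk}
\nu_{jk}=\int_0^1\phi_j^2(z)\,\nu_n((k-1+z)h)\,dz.
\end{equation}
BNW do not fix a noise estimator under Assumption \ref{A3}. We allow any estimators $\hat\nu_{jk}$ for which
\begin{equation}\label{N}
\begin{gathered}
\max_{j,k}|\hat\nu_{jk}|=\OP(1),\qquad\max_k|\hat\nu_{0k}-\nu_{0k}|=\oP(1),\\
\sum_{j=0}^J(1+j)^{-2}\max_{k\in\mathcal K}|\hat\nu_{jk}-\nu_{jk}|=\OP(n^{-1/8}),
\end{gathered}
\end{equation}
whenever $\mathcal K$ is an $\F$-measurable set of $O(n^{1/4})$ bins. Such estimators always exist.

\begin{prop}\label{pnoise}
Define $\hat\nu_{jk}$ by \eqref{nujk}, with $v_i$ replaced by
\[
\hat v_i=(Y_i-Y_{i-2R-1})\sum_{|l|\le R}(Y_{i+l}-Y_{i+R+1}).
\]
Under Assumption \ref{A3}, these estimators satisfy \eqref{N}.
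\end{prop}

If the error in \eqref{lrv} is $O(n^{-1/8})$, then $\nu_{jk}=\nu(kh)+O(n^{-1/8})$, and one may use $\hat\nu_{0k}$ at every frequency. For white noise and equidistant times, the $\sqrt n$-consistent estimator of $\eta^2$ used by BNW satisfies \eqref{N} trivially.

For a probability vector $w$, the bin-wise variance estimate and its truncated version are
\[
\zeta_k(w)=\sum_jw_j\big(Y[\Phi_{jk}]^2-x_j\hat\nu_{jk}\big),\qquad\bar\zeta_k(w)=\zeta_k(w)\1_{\{h|\zeta_k(w)|\le u\}}.
\]
Let $w^0$ be uniform on $\{1,\dots,J_0\}$. The pilot and final estimators to the right ($+$) and to the left ($-$) of bin $k$ are
\[
\hat c_k^\pm=0\vee\frac1{K_0}\sum_{l=1}^{K_0}\bar\zeta_{k\pm l}(w^0),\qquad
\hat\sigma^2_{k,\pm}=\frac1K\sum_{l=1}^K\bar\zeta_{k\pm l}\big(w(\hat c^\pm_{k\pm l},\hat\nu_{0,k\pm l})\big).
\]

\subsection{Price-jump estimation}
Divide bin $k$ into equal sub-intervals of length $m/n$, where
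\begin{equation}\label{m}
m\ge n^{\delta_0}\quad\text{for some }\delta_0>1/(2p).
\end{equation}
Any $m\ge n^{1/8}$ qualifies. The \emph{contrast} of a sub-interval is the mean of the observations in its right half minus the mean in its left half, as in \citet{lm12}. Let $\hat I_k$ be the sub-interval with the largest absolute contrast. Cutting out $\hat I_k$ and applying the spectral jump estimator of BNW amounts to
\[
\widehat{\Delta X}_k=\sum_{j\text{ odd}}\hat a_{jk}\,Y[\psi_{j,\hat I_k}],\qquad
\psi_{j,I}(t)=\cos\Big(\frac{\pi j\dist(t,I)}h\Big)\1_{\{\dist(t,I)\le h/2\}},
\]
with $\hat a_{jk}=a_j\big((\hat c_k^++\hat c_k^-)/2,\hat\nu_{0k}\big)$.

\subsection{Discontinuous leverage effect}
With $\tilde w_{jk}=\tilde w_j(\hat c_k^+,\hat\nu_{0k})$, the squared jump on bin $k$ is estimated by
\[
\Theta_k=\max_\pm\;h\sum_{j\text{ odd}}\tilde w_{jk}\Big(\tfrac12Y[\Phi_{jk}]^2+\tfrac12Y[\Phi_{j,k\pm1/2}]^2-x_j\hat\nu_{jk}\Big).
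\]
Bin $k$ is \emph{selected} if $\Theta_k>\max(\Theta_{k-1},\Theta_{k+1},a^2,u)$. The estimators of $D$ and of the asymptotic variance are
\[
\hat D=\sum_{k\text{ selected}}\widehat{\Delta X}_k\big(\hat\sigma^2_{k,+}-\hat\sigma^2_{k,-}\big),\qquad
\hat V=\sum_{k\text{ selected}}8\,(\widehat{\Delta X}_k)^2\,\hat\nu_{0k}^{1/2}\big(|\hat\sigma^2_{k,+}|^{3/2}+|\hat\sigma^2_{k,-}|^{3/2}\big).
\]
Their values may be arbitrary if some $\hat\nu_{0k}\le0$, an event whose probability tends to zero.

\begin{prop}\label{main}
Let Assumptions \ref{A1}--\ref{A3} and \eqref{beta} hold. Suppose that either
\begin{itemize}
\item[(i)] $a>0$ and almost surely no jump of $X$ has absolute size $a$, or
\item[(ii)] $a=0$ and $r=0$.
\end{itemize}
Then $n^{\beta/2}(\hat D-D)$ converges $\F$-stably to a centered mixed normal law with variance
\[
V=\sum_{t\le1}8\,(\Delta X_t)^2\,\nu(t)^{1/2}\,(\sigma_t^3+\sigma_{t-}^3)\,\1_{\{|\Delta X_t|>a\}},
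\]
and $\hat V\to V$ in probability. Hence, conditionally on any $\F$-measurable subset of $\{V>0\}$ of positive probability,
\[
n^{\beta/2}\,\frac{\hat D-D}{\hat V^{1/2}}\stackrel{(d)}{\longrightarrow}N(0,1).
\]
On $\{V=0\}$, where no jump exceeds $a$, we have $\hat D=D=0$ with probability tending to one.
\end{prop}

In particular, let $q_{1-\alpha/2}$ be the standard normal quantile. The test that rejects $D=0$ when $n^{\beta/2}|\hat D|>q_{1-\alpha/2}\hat V^{1/2}$ has asymptotic level $\alpha$ and asymptotic power one.

\begin{remark}
Cases (i) and (ii) are Propositions 3.6 and 3.7 of BNW. In case (ii) they also impose an upper bound on $\varpi$ that depends on $p$, and they conjecture that it can be dropped. Proposition \ref{main} confirms this.

We have fixed some details that their text leaves implicit. The relations $KL\sim n^\beta$ and $J/L\to\infty$ are what produce the constant $8$; see \eqref{riemann}. The weights $\tilde w_j$ sum to one over the odd frequencies, since otherwise $\Theta_k$ would estimate half the squared jump. The pilots are those of \citet[equation (15)]{bw16}, taken on the same side as the final estimator and kept nonnegative.
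\end{remark}

In two places our hypotheses are narrower than the printed ones: \eqref{smooth} is required at stopping times, and \eqref{m} replaces ``some $\delta_0>0$''. The next examples, which are verified in Section \ref{sex}, show that the theorem is false without these changes.

\begin{example}\label{ex1}
Let $\tau$ be the first point of a standard Poisson process. Take equidistant times, Gaussian white noise, $a=1/2$ and
\[
X_t=\int_0^t\sigma_s\,dW_s+\1_{\{t\ge\tau\}},\qquad\sigma_t=1+\sum_{i\ge1}4^{-i}\chi_i\1_{\{t\ge\tau+1/n_i\}},\qquad n_i=2^{8^i}.
\]
The $\chi_i$ are independent fair signs, each revealed when it enters $\sigma$. The printed assumptions of BNW hold and $D=0$. Yet on $\{\tau<1\}$ the studentized statistic diverges along $(n_i)$.
\end{example}

\begin{example}\label{ex2}
Take equidistant times and symmetric i.i.d.\ noise with $\P(|\epsilon_i|>y)=y^{-p'}$ for $y\ge1$, where $p'>p$. If $m\asymp n^{\delta_0}$ with $0<\delta_0<1/(2p')$, the largest contrast comes from an outlier, and $\hat D\to0$ in probability whatever $D$ is. So the exponent $1/(2p)$ in \eqref{m} cannot be lowered.
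\end{example}

\section{Conclusion}
The limit law of the DLE estimator comes from finitely many sums of conditionally independent quadratic forms. Every other part of the procedure can be controlled by crude uniform bounds. The DLE theorem therefore does not depend on the efficient limit theory for individual price jumps, a separate contribution of BNW that we do not reprove. Like them, we leave open the case of $a=0$ with infinite jump activity.

\appendix
\section{Proofs}
We write $\lesssim$ for inequality up to a constant, and ``w.h.p.'' for ``with probability tending to one''. The notation
\[
\xi\preceq y\quad\text{means}\quad|\xi|/y=\OP(\log^Cn)\text{ for some constant }C.
\]
If $\xi$ and $y$ carry indices, the bound applies to the maximum of the ratio over these indices.

\subsection{Proof of Proposition \ref{pnoise}}
Each $\hat\nu_{jk}$ is a sum of $O(nh)$ consecutive $\hat v_i$ with deterministic weights of size $O(1/(nh))$. Suppose first that $X=0$. By $R$-dependence, $\E\hat v_i=v_i$, so $\E\hat\nu_{jk}=\nu_{jk}$ and $\var\hat\nu_{jk}\lesssim1/(nh)$. Since $\mathcal K$ is independent of the noise,
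\[
\E\max_k|\hat\nu_{0k}-\nu_{0k}|^2\lesssim\frac1{nh^2}\to0,\qquad
\E\max_{k\in\mathcal K}|\hat\nu_{jk}-\nu_{jk}|^2\lesssim\frac{n^{1/4}}{nh}\lesssim n^{-1/4}.
\]
The argument for the first bound also shows that the average of the $\epsilon_i^2$ involved in bin $k$ is $\OP(1)$ uniformly in $k$. Up to a constant, this average dominates $\max_j|\hat\nu_{jk}|$. So \eqref{N} holds.

In general, $\sum_i(X_{t_i}-X_{t_{i-1}})^2=\OP(1)$. By the Cauchy--Schwarz inequality, adding $X$ changes $\hat\nu_{jk}$ by $\OP((nh)^{-1/2})$, uniformly in $j$ and $k$. \qed

\subsection{A decomposition and a uniform bound}
By standard localization \citep[Section 4.4.1]{jp12}, we assume that $b,\sigma,1/\sigma$ and $\gamma$ are bounded, that $|\delta|\le\gamma$ and $\int\gamma^r\,d\lambda<\infty$, and that \eqref{smooth} holds without stopping. Clipping $\sigma$ for this purpose does not increase its increments.

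By \eqref{beta} there is $\varpi'\in(\varpi,1)$ with $\varpi-r\varpi'/2>\beta$. Put
\[
\rho=h^{\varpi'/2},\qquad e_n=u\rho^{-r}+n^{-1/8}.
\]
Then $h/\rho^2$, $\rho^2/u$ and $n^{\beta/2}e_n$ all decay polynomially in $n$, so they absorb logarithmic factors.

Let $A=\{\gamma>a\}$ and $A_n=A\cup\{\gamma>\rho\}$. Then $\lambda(A)<\infty$ and $\lambda(A_n)\lesssim\rho^{-r}$. Let $\Gamma$ be the sum of the jumps of $X$ with marks in $A_n$, and put $X'=X-\Gamma$ and $Y'=Y-\Gamma$. We have
\begin{equation}\label{dec}
dX'=b'dt+\sigma\,dW+dM,\qquad\sqrt h\,|b'|\lesssim e_n,\quad|\Delta M|\le\rho,\quad\frac{d\langle M\rangle}{dt}\lesssim\rho^{2-r}\le e_n,
\end{equation}
where $M$ is the compensated sum of the remaining jumps. The drift bound follows from $|b'|\lesssim1+\int_{A_n}\gamma\,d\lambda\lesssim1+\rho^{1-r}$ and $\sqrt h\le\rho$.

Let $T_1<T_2<\dots$ be the Poisson times with marks in $A$. They include the times of all jumps larger than $a$. Each has a density. By the Riemann--Lebesgue lemma, therefore,
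\begin{equation}\label{unif}
T_q/h\ \text{ and }\ nT_q/m\ \text{ are each asymptotically uniform modulo }1.
\end{equation}
Let $(\HH_t)$ be $(\F_t)$ with all $T_q$ added at time zero. The restriction of $\mu$ to $A$ has increments independent of the past, of $W$ and of the restriction to $A^c$. So in $(\HH_t)$, $W$ is still a Brownian motion, $\mu$ is still a Poisson measure on $A^c$, and \eqref{dec} is unchanged; see \citet[Section 2.1]{jp12}.

We use Bernstein's inequality in two forms. The tail bound
\[
\P(\xi\ge zy)\le\exp\big(-z^2/(2+2z)\big),\qquad y,z>0,
\]
holds if $\xi$ is the terminal value of a martingale that starts at zero, has jumps bounded by $y$ and has predictable variation at most $y^2$ \citep{vdg95}. It also holds if $\xi=\sum\xi_i$ with independent $\xi_i\le y$, $\E\xi_i\le0$ and $\sum\E\xi_i^2\le y^2$ \citep[Section 2.7]{blm13}. Apply the second form to $(\pm\alpha_i\epsilon_i)\wedge y$ on each residue class modulo $R+1$. For deterministic $\alpha_i$ with $\sum\alpha_i^2\E\epsilon_i^2\le y^2$ and a suitable constant $C$, this gives
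\begin{equation}\label{bern}
\P\Big(\Big|\sum\alpha_i\epsilon_i\Big|>Cy\log n,\ \max_i|\alpha_i\epsilon_i|\le y\Big)\lesssim n^{-3}.
\end{equation}

\begin{lem}\label{lem}
Uniformly over $j\le J$ and over all functions $\psi=\sqrt h\,\Phi_{jk}$ (including shifted bins) and $\psi=\psi_{j,I}$ (for odd $j$ and all sub-intervals $I$),
\[
X'[\psi]\preceq\rho,\qquad\epsilon[\psi]\preceq j\sqrt h.
\]
\end{lem}
\begin{proof}
There are $O(n^2)$ such functions. Each is bounded by $\sqrt2$, has Lipschitz constant $O(j/h)$ and vanishes outside an interval of length $2h$. The drift part of $X'[\psi]$ is $O(\sqrt h)$. The martingale part has jumps $O(\rho)$ and predictable variation $O(h)=O(\rho^2)$. Bernstein's inequality and a union bound give the first claim.

Summation by parts gives
\begin{equation}\label{sbp}
\epsilon[\psi]=-\sum_i\epsilon_i\int_{C_i}\psi',
\end{equation}
with $O(nh)$ nonzero coefficients of size $O(j/(nh))$. Since $n(nh)^{-p/2}\to0$, we have $\max_i|\epsilon_i|\le\sqrt{nh}$ w.h.p. Now use \eqref{bern} with $y\asymp j/\sqrt{nh}\lesssim j\sqrt h$, and take a union bound.
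\end{proof}

We also need some bounds on the weights. With $y=L\sqrt{c/v}/\pi$, they are proportional to powers of $y^2+j^2$. For $c,v,c',v'$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{W1}
w_j\preceq j^{-4},\qquad a_j\preceq j^{-2},\qquad w_j(c,v)-w_j(c',v')\preceq j^{-4}(|c-c'|+|v-v'|).
\end{equation}
The first two bounds follow by keeping only the first term of the normalizing sum. The third follows because $\log w_j$ has bounded derivatives in $c$ and $v$. For all $c\ge0$ and $v>0$,
\begin{equation}\label{W2}
\sum_jj^2\tilde w_j(c,v)\lesssim1+L^2c/v.
\end{equation}
Indeed, the terms with $j\le1+y$ contribute at most $(1+y)^2$. If there are further terms, the normalizing sum of the $(y^2+j^2)^{-2}$ is $\gtrsim(1+y)^{-3}$, while $\sum_{j>1+y}j^{-2}\lesssim(1+y)^{-1}$.

Finally, let $\zeta_k'$ be $\zeta_k$ with $Y'$ in place of $Y$ and with the same $\hat\nu_{jk}$. Lemma \ref{lem} and \eqref{N} give
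\begin{equation}\label{notrunc}
h\,\zeta'_k(\hat w_k)\preceq\rho^2\qquad\text{for any random probability weights with }\hat w_{jk}\preceq j^{-4}.
\end{equation}
These include $w^0$. Thus w.h.p.\ none of these statistics reaches the threshold $u$.

\subsection{Proof of Proposition \ref{main}}

\paragraph{Step 1. W.h.p.\ the selected bins are exactly those with a jump larger than $a$.}
Consider the seminorms
\[
\|Y\|^2_{k,\pm}=\frac h2\sum_{j\text{ odd}}\tilde w_{jk}\big(Y[\Phi_{jk}]^2+Y[\Phi_{j,k\pm1/2}]^2\big).
\]
By Lemma \ref{lem}, \eqref{N} and \eqref{W2},
\begin{equation}\label{det1}
\|Y'\|_{k,\pm}^2+h\sum_j\tilde w_{jk}x_j|\hat\nu_{jk}|\preceq\rho^2+h\max_l\hat c_l^+.
\end{equation}
Truncation ensures that $h\hat c_l^+\le u$, so the left side is uniformly $\oP(1)$. In case (ii), $\Gamma$ has a finite number of jumps that does not depend on $n$. Then \eqref{notrunc} gives $h\hat c^+_l\preceq\rho^2+u/K_0$, and the left side is even $\oP(u)$.

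Only the jumps in the union $U_k$ of bins $k-1$, $k$ and $k+1$ enter $\|\Gamma\|_{k,\pm}$. For a large fixed $q_0$ we have $h^{-1}(h\rho^{-r})^{q_0}\to0$, so w.h.p.\ no $U_k$ contains more than $q_0$ jumps of $\Gamma$. Since $X$ is c\`adl\`ag, the second largest jump in $U_k$ tends to zero uniformly in $k$. Only the largest one therefore matters. Call it $y_k$, with $y_k=0$ if there is none, and let $\theta h$ be the midpoint of its observation interval. For odd $j$, a shift by half a bin turns $\sin^2$ into $\cos^2$. Uniformly in $k$, we obtain
\begin{equation}\label{det2}
\Theta_k=y_k^2\max_\pm\sum_{j\text{ odd}}\tilde w_{jk}\Big(\sin^2(\pi j\theta)\1_{[k-1,k]}(\theta)+\cos^2(\pi j\theta)\1_{[k-1,k]}(\theta\mp\tfrac12)\Big)+\oP(1).
\end{equation}
The factor of $y_k^2$ is at most one, and it equals one if $\theta h$ lies in bin $k$.

Consider first the bins for which $U_k$ contains no jump larger than $a$. In case (i), the jumps that do not exceed $a$ are bounded by some random $a_*<a$, so $\Theta_k\le a_*^2+\oP(1)$. In case (ii), $\Theta_k=\oP(u)$ by \eqref{det1}. Both bounds are uniform, so w.h.p.\ none of these bins is selected.

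Now let bin $k$ contain a jump larger than $a$, at time $T$. Eventually this is the largest jump in $U_{k-1}$, $U_k$ and $U_{k+1}$. By \eqref{unif} and \eqref{det2}, $\Theta_k\to(\Delta X_T)^2>a^2$ in probability. To treat the neighbors, note that the addition formula for the sine gives
\[
\tfrac12\sin^2(2\pi\theta)\le\sin^2(\pi j\theta)+\sin^2(\pi(j-2)\theta).
\]
Averaging over odd $j\ge1$ with any decreasing probability weights $\tilde w_j$ yields $\frac12\sin^2(2\pi\theta)\le3\sum_j\tilde w_j\sin^2(\pi j\theta)$. Hence
\[
\Theta_{k\pm1}\le(\Delta X_T)^2\big(1-\tfrac16\sin^2(2\pi\theta)\big)+\oP(1).
\]
By \eqref{unif}, $\sin^2(2\pi\theta)$ is bounded away from zero in probability. So w.h.p.\ bin $k$ is selected and its neighbors are not.

\paragraph{Step 2. One expansion for the pilot and the final estimator.}
Put $N=K+K_0\asymp n^{1/4}$ and fix an integer $Q\ge1$. Let $\Omega_n\in\HH_0$ be the event that exactly $Q$ of the $T_q$ lie in $[0,1]$, that the points $0,T_1,\dots,T_Q,1$ are more than $4Nh$ apart, and that $\dist(T_q,h\mathbb Z)>n^{-3/4}$ for $q\le Q$. Given the first requirement, the others hold w.h.p. It thus suffices to work on $\Omega_n$, and we restrict all expectations to this event.

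Fix $T=T_q$, lying in bin $k$, and a side $\pm$. We abbreviate the bin index $k\pm l$ to $l$. The bins $l=1,\dots,N$ form a window $[S,S+Nh]$ with $\HH_0$-measurable $S$. Put $c=\sigma_S^2$, $\E_S=\E[\,\cdot\,|\HH_S]$ and $\sigma_{T+}=\sigma_T$. Then
\begin{equation}\label{osc}
\E\sup_{S\le t\le S+Nh}|\sigma_t-\sigma_S|^2\lesssim Nh,\qquad c-\sigma^2_{T\pm}=\OP(\sqrt{Nh})=\oP(n^{-\beta/2}).
\end{equation}
On the right of $T$, this follows from \eqref{smooth} at $T\wedge1$. On the left, put $s=(N+1)h$. The process $H_t=\sup_{t-s\le t'<t}|\sigma_{t'}-\sigma_{t-s}|^2$ is $(\F_t)$-predictable, so the compensation formula gives $\E H_T\le\lambda(A)\int_s^1\E H_t\,dt\lesssim s$, the last expectation being unrestricted.

\emph{Independent approximations.} Guided by \eqref{sbp}, define
\[
Z_{jl}=\sqrt c\int\Phi_{jl}\,dW-\sum_i\epsilon_i\int_{C_i}\Phi'_{jl},\qquad M_{jl}=\int\Phi_{jl}\,dM,
\]
where the sum runs over those $i$ for which $C_{i-R},\dots,C_{i+R}$ lie in bin $l$. Given $\HH_S$, the vectors $(Z_{jl})_j$ are centered and independent across $l$. The noise coefficients are $O(j/\sqrt{nh})$. Burkholder's inequality on each residue class modulo $R+1$ therefore gives $\E_S|Z_{jl}|^p\lesssim j^p$. With $\nu_n^{(l)}$ denoting $\nu_n$ on bin $l$, rescaled to $[0,1]$, we also have
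\begin{equation}\label{cov}
\E_S[Z_{jl}Z_{j'l}]=c\,\1_{\{j=j'\}}+\sqrt{x_jx_{j'}}\int_0^1\phi_j\phi_{j'}\,\nu_n^{(l)}+O\big(j\,j'^{\,3/2}n^{-1/4}\big).
\end{equation}
The first term comes from the orthonormality of the sines. For the second, take $t\in C_i$ and $|i'-i|\le R$. Then $|C_{i'}|-|C_i|=O(n^{-3/2})$, and the cosine in $\Phi'_{j'l}$ varies over these cells by $O(1\wedge j'/(nh))=O(j'^{\,1/2}n^{-1/4})$. Hence
\[
\int_{C_{i'}}\Phi'_{j'l}=|C_i|\,\Phi'_{j'l}(t)+O\big(j'^{\,3/2}h^{-3/2}n^{-5/4}\big).
\]
Multiply by $\Phi'_{jl}(t)\cov(\epsilon_i,\epsilon_{i'})$, integrate over $C_i$, and sum over $i$ and $i'$. The main term is $n^{-1}\int\Phi'_{jl}\Phi'_{j'l}\,\nu_n$, up to $O(jj'/(nh))$ from the $O(1)$ cells at the ends of the bin. This proves \eqref{cov}.

Write $Y'[\Phi_{jl}]=Z_{jl}+M_{jl}+E_{jl}$. By \eqref{dec}, \eqref{osc} and It\^o's isometry, $\E M_{jl}^2\lesssim e_n$ and
\[
\|E_{jl}\|_{L^2}\lesssim e_n+\frac j{nh}+\sqrt{Nh}+\frac j{\sqrt{nh}}\preceq j\,e_n.
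\]
The four terms come from the drift, from replacing $\Phi_{jl}(s_i)$ by $\Phi_{jl}(t)$, from freezing $\sigma$, and from the omitted noise variables. Consequently
\[
Y'[\Phi_{jl}]^2-x_j\nu_{jl}=c+d_{jl}+g_{jl},\qquad d_{jl}=Z_{jl}^2-\E_SZ_{jl}^2+2Z_{jl}M_{jl},
\]
where $\E|d_{jl}|\lesssim j^2$. The remainder $g_{jl}$ consists of $M_{jl}^2+E_{jl}(2Z_{jl}+2M_{jl}+E_{jl})$ and the error in \eqref{cov}, so $\E|g_{jl}|\preceq j^{5/2}e_n$.

\emph{The expansion.} Let $N'\in\{K,N\}$, and let $\hat w_l$ be any random probability weights with $\hat w_{jl}\preceq j^{-4}$. We claim that
\begin{equation}\label{key}
\frac1{N'}\sum_{l=1}^{N'}\Big|\bar\zeta_l(\hat w_l)-c-\sum_j\hat w_{jl}d_{jl}\Big|\preceq e_n.
\end{equation}
With $\zeta'_l$ in place of $\bar\zeta_l$, this follows from \eqref{N} and the bound on $g_{jl}$, because $\sum_jj^{-4}j^{5/2}<\infty$. By \eqref{notrunc}, w.h.p.\ $|\zeta'_l|\le u/h$ for all $l$. In that case $\bar\zeta_l=\zeta_l'$ unless a jump of $\Gamma$ enters the statistics of bin $l$, and always $|\bar\zeta_l-\zeta'_l|\le2u/h$. On $\Omega_n$, only marks in $A_n\setminus A$ can enter, so the expected number of such bins is $O(N'h\rho^{-r})$. They add $\OP(u\rho^{-r})$ to the average, which proves \eqref{key}.

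Order the bins by time, and add the noise used so far to $(\HH_t)$. Both $Z_{jl}^2-\E_SZ_{jl}^2$ and $Z_{jl}M_{jl}$ are then martingale differences. For the latter, this holds because $W$ and $M$ are orthogonal and the noise is centered and independent of $\F$. H\"older's inequality gives $\|Z_{jl}M_{jl}\|_{L^{4/3}}\le\|Z_{jl}\|_{L^4}\|M_{jl}\|_{L^2}\lesssim j\sqrt{e_n}$. By Burkholder's maximal inequality in $L^2$ and in $L^{4/3}$,
\begin{equation}\label{mart}
\E\max_{\mathcal L}\Big|\sum_{l\in\mathcal L}(Z_{jl}^2-\E_SZ_{jl}^2)\Big|\lesssim j^2\sqrt{N'},\qquad
\E\max_{\mathcal L}\Big|\sum_{l\in\mathcal L}Z_{jl}M_{jl}\Big|\lesssim j\,N'^{\,3/4}\sqrt{e_n},
\end{equation}
where $\mathcal L$ ranges over the blocks of consecutive indices in $\{1,\dots,N'\}$.

\emph{Two applications.} First take $\hat w_l=w^0$ and $N'=N$. Then \eqref{key} and \eqref{mart} give
\begin{equation}\label{pilot}
\max_{0\le l\le K}|\hat c_l^\pm-c|\preceq e_n+N^{-1/2}+N^{-1/4}\sqrt{e_n}\lesssim e_n.
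\end{equation}
By \eqref{N} and \eqref{W1}, the final weights are therefore $\preceq j^{-4}$, and they differ by $\preceq j^{-4}e_n$ from the $\HH_S$-measurable weights $w_{jl}=w_j(c,\nu_{0l})$.

Now apply \eqref{key} to the final weights with $N'=K$. Replacing them by $w_{jl}$ costs $\preceq e_n$. By \eqref{mart}, dropping the terms $Z_{jl}M_{jl}$ then costs $\preceq K^{-1/4}\sqrt{e_n}$. Both errors are $\oP(n^{-\beta/2})$, so
\begin{equation}\label{lin}
n^{\beta/2}(\hat\sigma^2_{k,\pm}-c)=G+\oP(1),\qquad G=\frac{n^{\beta/2}}K\sum_{l=1}^K(\xi_l-\E_S\xi_l),\qquad\xi_l=\sum_jw_{jl}Z_{jl}^2.
\end{equation}

\paragraph{Step 3. The conditional limit law of $G$.}
Fix $l$ and drop it from the weights. Put $\ell_j=c+x_j\nu_{0l}$ and $\Lambda=\sum_{j\le J}\ell_j^{-2}$, so that $w_j=\ell_j^{-2}/\Lambda$. Since $J/L\to\infty$ and $c\to\sigma^2_{T\pm}$, comparison with an integral gives, uniformly in $l$,
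\begin{equation}\label{riemann}
\frac\Lambda L\to\int_0^\infty\frac{dz}{(\sigma_{T\pm}^2+\pi^2\nu(T)z^2)^2}=\frac1{4\sigma_{T\pm}^3\nu(T)^{1/2}}.
\end{equation}
For a matrix $B$, let $\|B\|_w^2=\sum_{j,j'}w_jw_{j'}B_{jj'}^2$. If $\Sigma$ is the matrix \eqref{cov}, then
\[
\var_S\xi_l=2\|\Sigma\|_w^2+\sum_{j,j'}w_jw_{j'}\operatorname{cum}_S(Z_{jl},Z_{jl},Z_{j'l},Z_{j'l}).
\]
Only the noise contributes to the fourth cumulants, and by $R$-dependence only $O(nh)$ quadruples of indices do so. Each cumulant is thus $O(j^2j'^2/(nh))$, and their weighted sum is $o(1/L)$.

By \eqref{cov} and the orthonormality of the cosines, $\Sigma$ is the sum of three matrices.
\begin{itemize}
\item The diagonal matrix with entries $\ell_j$ has squared norm $1/\Lambda$.
\item The matrix with entries $\sqrt{x_jx_{j'}}\int\phi_j\phi_{j'}(\nu_n^{(l)}-\nu_{0l})$ has, by Bessel's inequality, squared norm at most
\[
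\Big(\max_jw_jx_j\Big)\Big(\sum_jw_jx_j\Big)\sup|\nu_n^{(l)}-\nu_{0l}|^2=o(1/L).
\]
Here we used $w_jx_j\lesssim(L\ell_j)^{-1}$ and $\sum_j\ell_j^{-1}\lesssim L$.
\item The error matrix has squared norm $\preceq n^{-1/2}\sum_{j,j'\le n}j^{-2}j'^{-1}\preceq n^{-1/2}$.
\end{itemize}
Hence $L\var_S\xi_l=2L/\Lambda+o(1)$ uniformly in $l$. Since $n^\beta\sim KL$, we obtain $\var_SG\to8\sigma^3_{T\pm}\nu(T)^{1/2}$.

By Minkowski's inequality, $\E_S|\xi_l|^{p/2}\preceq1$. The Lyapunov sum of order $p/2>2$ for $G$ is therefore $\preceq K^{1-p/4}$, which decays polynomially. The summands are conditionally independent, so Lyapunov's theorem gives, for every real $t$,
\begin{equation}\label{cf}
\E_Se^{\mathrm itG}\to\exp\big(-4t^2\sigma_{T\pm}^3\nu(T)^{1/2}\big)\quad\text{in probability}.
\end{equation}

\paragraph{Step 4. Joint stable convergence.}
Number the $2Q$ windows in time order as $\mathcal W_1,\dots,\mathcal W_{2Q}$, with left endpoints $S_i$ and statistics $G_i$. Fix real numbers $z_i$. Let $f_i$ be the limit in \eqref{cf} for $G_i$ at $z_i$, and put $P_i=\E[e^{\mathrm iz_iG_i}|\F]$. Different windows use independent noise. For bounded $\F$-measurable $\Xi$ we therefore have $\E[\Xi\prod_ie^{\mathrm iz_iG_i}]=\E[\Xi\prod_iP_i]$.

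We replace the $P_i$ by the $f_i$ one at a time. By \eqref{cf}, it suffices to show for each $i$ that
\begin{equation}\label{tele}
\E\Big[\Xi_i\,\1_{\Omega_n}P_1\cdots P_{i-1}\,\big(P_i-\E_{S_i}P_i\big)\Big]\to0,\qquad\Xi_i=\Xi\prod_{i'>i}f_{i'}.
\end{equation}
The variable $\Xi_i$ does not depend on $n$. The variable $P_i$ is determined by $\HH_{S_i}$ and the increments of $W$ on $\mathcal W_i$. By It\^o's representation theorem, $P_i-\E_{S_i}P_i$ is a stochastic integral against $W$ over $\mathcal W_i$. The factor $\1_{\Omega_n}P_1\cdots P_{i-1}$ is known at time $S_i$ and can be moved into the integrand. The resulting integral has modulus at most $2$.

Let $\int_0^1\pi_t\,dW_t$ be the $L^2$-projection of $\Xi_i$ onto the integrals of $(\HH_t)$-predictable processes. By It\^o's isometry, the modulus of \eqref{tele} is at most
\[
2\Big(\E\int_{\mathcal W_i}|\pi_t|^2\,dt\Big)^{1/2}.
\]
This tends to zero by dominated convergence, since the window shrinks. Thus the $G_i$ converge jointly and stably to centered normal variables that are independent given $\F$, with the variances found in Step 3.

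\paragraph{Step 5. Price jumps and conclusion.}
Let $T=T_q$ lie in bin $k$, and let $s$ be the midpoint of its observation interval. Since $h\rho^{-r}\to0$, w.h.p.\ $\Gamma$ has no other jump in $[T-3h,T+3h]$. By Doob's inequality in $(\HH_t)$, the oscillation of $X'$ on this interval is $\OP(\sqrt h)$.

The total variation of $\psi_{j,I}$ is $O(j)$. Summation by parts for $X'$ and Lemma \ref{lem} for the noise thus give $Y'[\psi_{j,I}]\preceq j\sqrt h$, simultaneously for all sub-intervals $I$ of bin $k$. Moreover, $\hat a_{jk}\preceq j^{-2}$ by \eqref{pilot} and \eqref{W1}. Whichever sub-interval is chosen,
\begin{equation}\label{jump}
\widehat{\Delta X}_k-\Delta X_T\sum_{j\text{ odd}}\hat a_{jk}\psi_{j,\hat I_k}(s)\preceq\sqrt h\sum_{j\le n}j^{-1}\preceq n^{-1/4}.
\end{equation}
The sum on the left equals one if $s\in\hat I_k$. We check that this holds w.h.p.\ when $|\Delta X_T|>a$.

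The noise is independent of $T$, so w.h.p.\ all $|\epsilon_i|$ in bin $k$ are at most $(nh)^{1/p}\log n$. By \eqref{bern}, the noise parts of the contrasts in this bin are then $\preceq m^{-1/2}+(nh)^{1/p}/m$, which decays polynomially by \eqref{m}. The parts due to $X'$ are uniformly $\OP(\sqrt h)$. The part due to $\Gamma$ vanishes except on the sub-interval containing $T$, where its modulus is
\[
\gtrsim|\Delta X_T|\big(\dist(nT/m,\mathbb Z)-O(1/m)\big).
\]
By \eqref{unif}, w.h.p.\ this sub-interval is chosen and also contains $s$. Hence $\widehat{\Delta X}_k-\Delta X_T\preceq n^{-1/4}$.

Write $G_q^\pm$ for the statistic $G$ on either side of $T_q$. The last bound, Step 1, \eqref{osc} and \eqref{lin} give
\[
n^{\beta/2}(\hat D-D)=\sum_{q\le Q}\Delta X_{T_q}(G_q^+-G_q^-)\1_{\{|\Delta X_{T_q}|>a\}}+\oP(1).
\]
By Step 4, the right side converges stably to a centered mixed normal law with variance $V$. Each factor in $\hat V$ is consistent, so $\hat V\to V$ in probability. If no jump exceeds $a$, then by Step 1 w.h.p.\ no bin is selected. This covers $Q=0$, and summing over $Q$ completes the proof. \qed

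\subsection{Verification of Examples \ref{ex1} and \ref{ex2}}\label{sex}
This section is not needed for Proposition \ref{main}.

In Example \ref{ex1}, $\sigma$ is a c\`adl\`ag martingale with values in $[2/3,4/3]$, so the condition of BNW on its drift is trivial. Since the density of $\tau$ is at most one, Minkowski's inequality bounds the left side of \eqref{smooth} by $s(\sum_i4^{-i})^2$ for deterministic $S$. Also $\sigma_\tau=\sigma_{\tau-}=1$, so $D=0$.

For $n=n_i$, $\sigma$ is constant on $[\tau+1/n,\tau+n^{-1/8})$, where it differs from one by at least $\frac23\,4^{-i}=\frac23(\log_2n)^{-2/3}$. On $\Omega_n$ and for large $i$, $\sigma$ is thus constant on each of the two windows at $\tau$. The first bound in \eqref{osc} holds trivially, and the second was used only in the last display of Step 5. Hence on $\{\tau<1\}$ we have $\hat V=\OP(1)$ and $\hat D=c-1+\OP(n^{-\beta/2})$, where $|c-1|\gtrsim(\log n)^{-2/3}$. The studentized statistic diverges.

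In Example \ref{ex2}, put $b_n=(nh)^{1/p'}$, so that $b_n/m\to\infty$. For $y\ge m$,
\[
\P(|\epsilon_1+\dots+\epsilon_m|>y)\asymp my^{-p'}.
\]
The lower bound follows from L\'evy's inequality for symmetric variables, by which this probability is at least $\frac12\P(\max_i|\epsilon_i|>y)$. The upper bound follows from the inequality of \citet{fn71}, by which it is at most $m\P(|\epsilon_1|>y/p')+2(\mathrm e\,p'm\E\epsilon_1^2/y^2)^{p'}$.

The noise contrasts are independent, and $X$ contributes $\OP(1)$ to all contrasts. The largest contrast in a bin with a jump is therefore of exact order $b_n/m$ in probability, while all contrasts within distance $hL^{-1/2}$ of the jump are $\oP(b_n/m)$. So w.h.p.\ $\hat I_k$ lies farther away than that. The weights $\hat a_{jk}$ decrease in $j$, and $\hat a_{1k}=\OP(1/L)$. By Abel summation, the sum on the left of \eqref{jump} is then $\OP(L^{-1/2})$. Thus $\widehat{\Delta X}_k\to0$ on every selected bin, and $\hat D\to0$ in probability.

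\begin{thebibliography}{99}
\bibitem[A\"it-Sahalia et al.(2017)]{aflwy17} A\"it-Sahalia, Y., Fan, J., Laeven, R.J.A., Wang, C.D.\ and Yang, X.\ (2017) \textit{Estimation of the continuous and discontinuous leverage effects}, Journal of the American Statistical Association 112, 1744--1758.
\bibitem[Bandi and Ren\`o(2016)]{br16} Bandi, F.M.\ and Ren\`o, R.\ (2016) \textit{Price and volatility co-jumps}, Journal of Financial Economics 119, 107--146.
\bibitem[Bibinger, Neely and Winkelmann(2017)]{bnw17} Bibinger, M., Neely, C.\ and Winkelmann, L.\ (2017) \textit{Estimation of the discontinuous leverage effect: Evidence from the NASDAQ order book}, arXiv:1704.06537. Published in Journal of Econometrics 209 (2019); our numbering follows the arXiv version.
\bibitem[Bibinger and Winkelmann(2015)]{bw15} Bibinger, M.\ and Winkelmann, L.\ (2015) \textit{Econometrics of co-jumps in high-frequency data with noise}, Journal of Econometrics 184, 361--378.
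\bibitem[Bibinger and Winkelmann(2016)]{bw16} Bibinger, M.\ and Winkelmann, L.\ (2016) \textit{Common price and volatility jumps in noisy high-frequency data}, arXiv:1407.4376.
\bibitem[Boucheron et al.(2013)]{blm13} Boucheron, S., Lugosi, G.\ and Massart, P.\ (2013) \textit{Concentration inequalities}, Oxford University Press.
\bibitem[Chen et al.(2026)]{ccwx26} Chen, Z., Cheng, M., Wang, C.D.\ and Xiong, Z.\ (2026) \textit{High-frequency inference for the leverage effect under rough volatility with microstructure noise}, arXiv:2611.00965.
\bibitem[Fuk and Nagaev(1971)]{fn71} Fuk, D.K.\ and Nagaev, S.V.\ (1971) \textit{Probability inequalities for sums of independent random variables}, Theory of Probability and its Applications 16, 643--660.
\bibitem[Jacod and Protter(2012)]{jp12} Jacod, J.\ and Protter, P.\ (2012) \textit{Discretization of processes}, Springer.
\bibitem[Jacod and Todorov(2010)]{jt10} Jacod, J.\ and Todorov, V.\ (2010) \textit{Do price and volatility jump together?}, Annals of Applied Probability 20, 1425--1469.
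\bibitem[Lee and Mykland(2012)]{lm12} Lee, S.\ and Mykland, P.A.\ (2012) \textit{Jumps in equilibrium prices and market microstructure noise}, Journal of Econometrics 168, 396--406.
\bibitem[Li and Linton(2022)]{ll22} Li, Z.M.\ and Linton, O.\ (2022) \textit{A ReMeDI for microstructure noise}, Econometrica 90, 367--389.
\bibitem[Liu(2026)]{liu26} Liu, Y.\ (2026) \textit{Volatility of volatility and leverage under infinite-variation jumps: a square-root law}, arXiv:2612.00542.
\bibitem[Mancini(2009)]{man09} Mancini, C.\ (2009) \textit{Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps}, Scandinavian Journal of Statistics 36, 270--296.
\bibitem[Rei\ss(2011)]{reiss11} Rei\ss, M.\ (2011) \textit{Asymptotic equivalence for inference on the volatility from noisy observations}, Annals of Statistics 39, 772--802.
\bibitem[van de Geer(1995)]{vdg95} van de Geer, S.\ (1995) \textit{Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes}, Annals of Statistics 23, 1779--1801.
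\end{thebibliography}
\end{document}
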